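# OPTIMAL DATA-DEPENDENT CUTPOINTS FOR THE HISTOGRAM BASED ON THE SAMPLE SPACINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the histogram of Kanazawa (1992), whose cutpoints are order statistics and whose heights are computed from the sample spacings. For a smooth density $f$ and cutpoints with nonrandom ranks, its smallest mean Hellinger distance is asymptotically $0.219\,Jn^{-2/3}$, where $J=\int|f'|^{2/3}f^{-1/3}$. We let the ranks depend on the data, and assume only that $f$ is of bounded variation on $[0,1]$, is bounded away from zero and has $J>0$. The optimum is then multiplied by a universal constant $\gamma$ with $0<\gamma\le5^{-1/3}<0.585$. A data-driven rule attains this value, and no rule improves on it, even with knowledge of $f$. We also treat the cutpoints that maximize Kanazawa's criterion. For these the optimal number of cells is asymptotically $J\{n/(16\log n)\}^{1/3}$, and the minimal mean Hellinger distance is asymptotically $432^{-1/3}J(\log n/n)^{2/3}$.

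*AMS subject classifications.* Primary 62G07; secondary 62G20, 62G30.

*Key words and phrases.* Brownian motion, data-dependent partition, Hellinger distance, histogram, spacing.

## 1. Introduction

Let $X_1,\dots,X_{n-1}$ be independent observations from a density $f$ on $[0,1]$, and consider how the cells of a histogram should be placed. Scott (1979) and Freedman and Diaconis (1981) found the best common cell width under squared error. Kogure (1987) found the asymptotic infimum of the mean integrated squared error over nonrandom partitions. Kanazawa (1992) obtained a corresponding result for cutpoints at order statistics. He measured error by

$$\mathrm{HD}(g,f)=\int(g^{1/2}-f^{1/2})^2,\qquad d(g,f)=E\,\mathrm{HD}(g,f),$$

and we follow him in calling these the Hellinger distance and the mean Hellinger distance.

For irregular partitions selected from the data, the risk bounds known to us hold up to multiplicative constants, usually with a logarithmic factor when the cutpoints are free. See Baraud and Birgé (2009), and Rozenholc, Mildenberger and Gather (2010) for penalized likelihood procedures. Simensen, Christensen and Hjort (2026) prove the bound $O\{(\log n/n)^{2/3}\}$ for a Bayesian histogram and a positive Lipschitz density. Boysen et al. (2009) prove similar bounds in regression. Here we obtain exact asymptotics for data-dependent cutpoints.

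Let $X_{(i)}$ be the order statistics and $T_i=X_{(i+1)}-X_{(i)}$ the spacings. A *rank vector* $\mathbf n$ with $k$ cells is a sequence of integers $1=n_1<\dots<n_{k+1}=n-1$. Its cells are $I_j=[X_{(n_j)},X_{(n_{j+1})})$, and we put $K_j=\{n_j,\dots,n_{j+1}-1\}$. Define

$$y_j=\frac{2}{(\pi n)^{1/2}}\,\frac{\sum_{i\in K_j}T_i^{1/2}}{\sum_{i\in K_j}T_i},\qquad 
\mathcal C(\mathbf n)=\frac1n\sum_{j=1}^k\frac{\big(\sum_{i\in K_j}T_i^{1/2}\big)^2}{\sum_{i\in K_j}T_i}.$$

Kanazawa's histogram $f_{\mathbf n}$ is the density that is proportional to $y_j^2$ on $I_j$ and vanishes outside the cells. His procedure takes the $k$-cell rank vector $\mathbf n^0(k)$ that maximizes $\mathcal C$. Its consistency for fixed $k$ is studied in Kanazawa (1988).

Theorem 1 of Kanazawa (1992) concerns nonrandom rank vectors whose cells hold comparable numbers of observations, and densities bounded away from zero with two bounded derivatives. It states that the best number of cells is of order $n^{1/3}$ and that

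$$n^{2/3}\min d(f_{\mathbf n},f)\to\kappa J,\qquad \kappa=\Big[\frac{3(4-\pi)}{8\pi}\Big]^{2/3},\qquad J=\int_0^1|f'|^{2/3}f^{-1/3}.\tag{1}$$

This leaves two questions. How much can be gained by letting the ranks depend on the data? And what is the risk of the proposed histogram $f_{\mathbf n^0(k)}$, which that theorem explicitly does not cover? We answer both under the following conditions.

**F1.** $f$ is of bounded variation on $[0,1]$ and is bounded away from $0$.

**F2.** $J>0$, where $f'$ in (1) is the almost everywhere derivative.

Kanazawa's conditions imply F1, and F2 says that the limit in (1) is not zero. We put no restriction on the sizes of the cells.

**EXAMPLE 1.1.** Kanazawa's quadratic density $3x^2/7$ on $[1,2]$, translated to $[0,1]$, has $J=(12/7)^{1/3}$ and $\kappa J\approx0.262$.

**EXAMPLE 1.2.** A density proportional to $1+x+H(x)$, with $H$ any distribution function, satisfies F1 and F2. Thus $f$ may have a dense set of jumps or a singular continuous part.

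The idea behind the gain is the following. Within a cell, the cumulated noise minus its chord resembles a Brownian bridge. Further cuts at the zeros of this bridge add no sampling variation, and on average they divide the squared bias by five. To locate good cuts we use a preliminary estimate.

**STEP 1.** Compute an estimate $\tilde s$ of $f^{1/2}$ such that

$$E\int(\tilde s-f^{1/2})^2=o(n^{-2/3}).\tag{2}$$

**STEP 2.** Find a rank vector $\hat{\mathbf n}$ that maximizes

$$\sum_j\Big\{2y_j\int_{I_j}\tilde s-y_j^2|I_j|\Big\},\tag{3}$$

and report $f_{\hat{\mathbf n}}$.

The criterion (3) is additive, so dynamic programming gives the cutpoints and their number together. Lemma A.5 provides one estimate that satisfies (2) for every $f$ obeying F1; we make no claim about its computational cost. If $f$ is twice continuously differentiable on $[0,1]$, a simple choice is the square root of the positive part of the piecewise linear projection estimate on about $n^{1/5}$ equal cells. The preliminary estimate is itself more accurate than the histogram, and the optimality we prove is within the class $\{f_{\mathbf n}\}$.

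Section 2 states the two theorems and derives them from three propositions. Section 3 proves the propositions, and the Appendix contains the lemmas.

## 2. Optimal cutpoints and optimal number of cells

For $a\ge0$ and a continuous function $w$ on $[0,\tau]$, let

$$\Phi_\tau(a,w)=\inf\sum_{j=1}^m\Big\{a(t_j-t_{j-1})^3+\frac{[w(t_j)-w(t_{j-1})]^2}{t_j-t_{j-1}}\Big\},\tag{4}$$

where the infimum is over all finite partitions $0=t_0<\dots<t_m=\tau$. For a standard Brownian motion $\beta$, set

$$\Gamma=\lim_{\tau\to\infty}\tau^{-1}E\,\Phi_\tau(1,\beta),\qquad\gamma=2^{2/3}\Gamma/3.$$

The limit exists by Lemma A.4. Restricting (4) to nonrandom partitions would give $\gamma=1$.

**THEOREM 1.** *Assume F1 and F2. Let $\mathcal N_n$ be the set of all rank vectors, or the set of those with at most $k_n$ cells, where $k_n/n^{1/3}\to\infty$. Let $\hat{\mathbf n}$ maximize (3) over $\mathcal N_n$, with $\tilde s$ satisfying (2). Then*

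$$\lim_{n\to\infty} n^{2/3}d(f_{\hat{\mathbf n}},f)=\lim_{n\to\infty} n^{2/3}E\min_{\mathbf n\in\mathcal N_n}\mathrm{HD}(f_{\mathbf n},f)=\gamma\kappa J,$$

*and $0<\gamma\le5^{-1/3}$.*

Thus a rule that does not know $f$ has asymptotic risk at least 41% below the optimum (1), which requires knowledge of $f$. In Example 1.1 the constant drops from $0.262$ to at most $0.154$. The minimum in the theorem is taken inside the expectation, so no choice of cutpoints among the order statistics does better. We do not know a closed form for $\gamma$.

**THEOREM 2.** *Assume F1 and F2.*

(i) *Let $k\to\infty$ and $\log(n/k)/\log\log n\to\infty$. Let $m$ be the median of the three numbers $k/2$, $k$ and $J\{n/(24\log(n/k))\}^{1/3}$. Then*

$$d(f_{\mathbf n^0(k)},f)\sim\frac{J^3}{48m^2}+(k-m)\frac{\log(n/k)}n.\tag{5}$$

(ii) *If $\hat k$ minimizes $d(f_{\mathbf n^0(k)},f)$ over $1\le k\le n-2$, then*

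$$\hat k\sim k^*:=J\Big(\frac n{16\log n}\Big)^{1/3},\qquad d(f_{\mathbf n^0(\hat k)},f)\sim d^*:=\frac J{432^{1/3}}\Big(\frac{\log n}n\Big)^{2/3}.$$

*Moreover $E\min_k\mathrm{HD}(f_{\mathbf n^0(k)},f)\sim d^*$.*

When $k/k^*\to x\in(0,\infty)$, formula (5) becomes

$$\frac{d(f_{\mathbf n^0(k)},f)}{d^*}\to\begin{cases}x^{-2},&x\le1,\\2x-1,&1\le x\le2,\\x+4x^{-2},&x\ge2.\end{cases}\tag{6}$$

When $k\sim\lambda n^{1/3}$, which is the right order for nonrandom ranks, the risk is asymptotically $(\lambda/3)n^{-2/3}\log n$. By (ii), no choice of $k$, data-dependent or not, gives the maximizer of $\mathcal C$ the rate in (1).

The propositions need some notation. We take $f$ right-continuous, with distribution function $F$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Put

$$s=f^{1/2},\quad\mu=\frac{\pi^{1/2}}2,\quad\sigma^2=\frac4\pi-1,\quad\rho=\Big(\frac{\log n}n\Big)^{1/2},\quad q=\lceil n^{1/3}\rceil,$$

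$$A=\frac1{12}\Big(\int|s'|^{2/3}\Big)^3=\frac{J^3}{48}.$$

Set $X_{(0)}=0$, $X_{(n)}=1$ and $D_i=[X_{(i)},X_{(i+1)})$. We may assume that $\int_{D_i}f=e_i/S$, where $e_0,\dots,e_{n-1}$ are independent standard exponentials with sum $S$. Define

$$Y=\sum_{i=1}^{n-2}(\mu^2ST_i)^{-1/2}\mathbf 1_{D_i},\qquad\xi=Y-s,\qquad W(x)=\int_0^x\xi.$$

Let $\Pi=\Pi_{\mathbf n}$ be the orthogonal projection on the span of the indicators of the cells. Then

$$f_{\mathbf n}^{1/2}=\Pi Y/\|\Pi Y\|,\qquad\mathcal C(\mathbf n)=\mu^2S\,\|\Pi Y\|^2/n.$$

The squared bias and the sampling variation are

$$B=B(\mathbf n)=\|s-\Pi s\|^2,\qquad V=V(\mathbf n)=\|\Pi\xi\|^2,$$

so that $\|\Pi Y-s\|^2=B+V$.

From now on F1 and F2 hold, $n$ is large, and $C$ and $c$ are positive constants that depend only on $f$. Section 3 defines an event $\Omega_n$ with $P(\Omega_n^c)=O(1/n)$. On $\Omega_n$, all $O$ and $o$ terms are bounded by nonrandom sequences. Since $\mathrm{HD}\le2$, the complement of $\Omega_n$ contributes only $O(1/n)$ to any mean Hellinger distance.

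**PROPOSITION 1.** *On $\Omega_n$ the following hold, where $\mathrm{HD}=\mathrm{HD}(f_{\mathbf n},f)$.*

(a) *For all $\mathbf n$,*
$$|\mathrm{HD}^{1/2}-(B+V)^{1/2}|\le B+V+C\rho,\qquad B+V\le C(\mathrm{HD}+\rho^2).$$

(b) *Some $\mathbf n^*$ with $q$ cells has $B+V\le C/q$.*

(c) *Maximizing $\mathcal C(\mathbf n)$ is equivalent to maximizing $V-B-2R$, where $R=R(\mathbf n)$ satisfies*
$$|R|\le Cn^{-1/3}B^{1/2}+Cn^{-2/3}(\log n)^{1/2}.$$

(d) *For a standard Brownian motion $\beta$, which depends on $n$,*
$$\sup_x|W(x)-\sigma n^{-1/2}\beta(x)|\le Cn^{-3/4}\log n.$$

**PROPOSITION 2.** *Let $M_n=\min_{\mathbf n\in\mathcal N_n}(B+V)$. Then*
$$n^{2/3}E(M_n\mathbf 1_{\Omega_n})\to\Gamma\sigma^{4/3}A^{1/3}=\gamma\kappa J.$$

The third proposition describes how $k$ cuts can be shared between fitting $s$ and isolating long spacings. That surplus breakpoints tend to isolate extreme observations is familiar in regression; see, for example, Grønneberg, Hermansen and Hjort (2026).

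**PROPOSITION 3.** *Let $k$ be as in Theorem 2(i), and put $L=\log(n/k)/n$ and $r=k^{-2}+kL$. On $\Omega_n$ the following hold.*

(a) *For every $\mathbf n$ with $k$ cells there is $h\in[0,k/2]$ such that, uniformly in $\mathbf n$,*
$$V\le hL+o(r),\qquad B\ge A(k-h)^{-2}-o(r).$$

(b) *For every nonrandom sequence $h\in[0,k/2]$ there is $\mathbf n$ with $k$ cells such that*
$$V\ge hL-o(r),\qquad B\le A(k-h)^{-2}+o(r).$$

For such $k$ we shall use the elementary facts

$$r\to0,\qquad r\ge c(\log n/n)^{2/3},\qquad\rho^2+k\,n^{-1}\log\log n=o(r).\tag{7}$$

*Derivation of Theorem 1.* Work on $\Omega_n$. By Proposition 1(a) and (b), both $M_n$ and $\min\mathrm{HD}$ are $o(1)$. Applying both inequalities of Proposition 1(a) to the minimizer of $\mathrm{HD}$ gives

$$M_n^{1/2}\le(1+o(1))\min_{\mathcal N_n}\mathrm{HD}^{1/2}+C\rho.$$

Next, $y_j$ is the value of $(S/n)^{1/2}\Pi Y$ on $I_j$, so $\hat{\mathbf n}$ minimizes $\|(S/n)^{1/2}\Pi Y-\tilde s\|$. On $\Omega_n$ we have $|S/n-1|\le C\rho$ and hence $\|Y\|\le C$. By the triangle inequality, at $\hat{\mathbf n}$,

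$$(B+V)^{1/2}\le M_n^{1/2}+2\|\tilde s-s\|+C\rho.$$

Since $B+V\le C$, this also gives $B+V\le2M_n+C(\|\tilde s-s\|+\rho)$. Proposition 1(a) now yields

$$\min_{\mathcal N_n}\mathrm{HD}^{1/2}\le\mathrm{HD}(f_{\hat{\mathbf n}},f)^{1/2}\le(1+o(1))M_n^{1/2}+C\|\tilde s-s\|+C\rho.$$

Take $L^2(P)$ norms on $\Omega_n$ and use (2) and Proposition 2. The bounds on $\gamma$ are Lemma A.4(iii). □

*Derivation of Theorem 2.* Work on $\Omega_n$. The function $\phi(h)=hL-A(k-h)^{-2}$ is maximized on $[0,k/2]$ at $h^*=k-m$. By Proposition 1(c) and (7), $|R|\le o(1)(B+r)$ for all $\mathbf n$. Proposition 3(b) therefore shows that $\mathbf n^0(k)$ satisfies

$$V-B-2R\ge\phi(h^*)-o(r).$$

Proposition 3(a) gives $V=O(r)$, so $B=O(r)$ and $R=o(r)$. With the $h$ that Proposition 3(a) assigns to $\mathbf n^0(k)$,

$$\phi(h^*)-o(r)\le V-B\le\phi(h)+o(r)\le\phi(h^*)+o(r).$$

Hence both inequalities of Proposition 3(a) are equalities up to $o(r)$, and $\phi(h)=\phi(h^*)+o(r)$.

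Now $\phi(kx)/r=tx-(1-t)A(1-x)^{-2}$ with $t=kL/r\in[0,1]$. This function is jointly continuous, and for each $t\in[0,1]$ it has a unique maximizer in $x\in[0,1/2]$. Compactness gives $h=h^*+o(k)$, so

$$B+V=Am^{-2}+(k-m)L+o(r).$$

The main term is at least $cr$, because either $m=k/2$ or $kL\le16Ak^{-2}$. Proposition 1(a) now proves (5), both for the mean and for $\mathrm{HD}$ itself on $\Omega_n$.

For (ii), take any sequence $k$. By passing to subsequences it suffices to treat three cases.

If $k$ is bounded, then $\mathrm{HD}$ is bounded away from zero, because F2 keeps $s$ at positive distance from the step functions with a bounded number of pieces.

If $k\to\infty$, $k\le n^{1/2}$ and $k/k^*\to x\in[0,\infty]$, then (i) shows that $\mathrm{HD}/d^*$ tends to the limit in (6), read as $\infty$ when $x$ is $0$ or $\infty$.

If $k>n^{1/2}$, apply Proposition 3(b) with $\lfloor n^{1/2}\rfloor$ cells and $h$ equal to half that number. Refinement does not decrease $\mathcal C$, so $\mathbf n^0(k)$ has $V-B-2R\ge cn^{-1/2}\log n$. Since $2|R|\le B+Cn^{-2/3}(\log n)^{1/2}$, we get $V\ge n^{-1/2}$. Then $\mathrm{HD}\ge cn^{-1/2}$ by Proposition 1(a), and $\mathrm{HD}/d^*\to\infty$.

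The limit in (6) has its unique minimum, equal to $1$, at $x=1$. This proves the assertions about $\hat k$. The last assertion follows because $\Omega_n$ does not depend on $k$ and the bounds on it are nonrandom. □

## 3. Proofs

Put $\eta_i=e_i^{1/2}/\mu-e_i$. These variables have mean $0$, variance $\sigma^2$ and a finite moment generating function near the origin. A *block* $K$ is a nonempty set of consecutive indices in $\{1,\dots,n-2\}$. Write

$$e_K=\sum_{i\in K}e_i,\qquad\eta_K=\sum_{i\in K}\eta_i,\qquad G(K)=\eta_K^2/e_K.$$

Let $\mathbf n^*$ be a fixed rank vector whose $q$ blocks differ in size by at most one. We define $\Omega_n$ as the event on which the following hold.

- **E1.** $\max_ie_i\le3\log n$ and $\max_{i\le n}|e_0+\dots+e_{i-1}-i|\le Cn\rho$.
- **E2.** Every block $K$ with $|K|\ge\log^2n$ has $|K|/2\le e_K\le2|K|$ and $\max_{i\in K}e_i\ge\log|K|-2\log\log n$.
- **E3.** $G(K)\le8\log n$ for every block, and the sum of $G$ over the blocks of $\mathbf n^*$ is at most $Cq$.
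- **E4.** The inequality of Lemma A.3 holds for every rank vector.
- **E5.** A standard Brownian motion $\beta_0$ satisfies $\max_{i\le n-2}|\eta_1+\dots+\eta_i-\sigma\beta_0(i)|\le C\log n$, and its increments over subintervals of $[0,n]$ of length at most $n\rho$ are at most $n^{1/4}\log n$ in absolute value.

Each fails with probability $O(1/n)$. For E1 and E2, use Chernoff bounds, the inequality $P(\max_{K}e_i<t)\le\exp\{-|K|\exp(-t)\}$ and union bounds. For E3, use Lemma A.2 with $\theta=1/2$ and Markov's inequality. The second part of E5 follows from the reflection principle. The first part holds, on an extension of the probability space, by the theorem of Komlós, Major and Tusnády (1976). That theorem couples the first $n$ partial sums of centered i.i.d. variables, whose moment generating function is finite near $0$, to a Brownian motion of the same variance, so that the maximal error exceeds $C\log n+x$ with probability at most $C\exp(-cx)$.

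Write $\|g\|_{BV}$ for the supremum of $|g|$ plus the total variation of $g$. Averaging over intervals does not increase variation, so $\|\Pi s\|_{BV}\le C$ for every $\mathbf n$. By E1 and F1,

$$|D_i|\le C\rho^2,\qquad\int_{D_i}|\xi|\le C\rho^2,\qquad0\le i\le n-1.\tag{8}$$

Let $\bar z$ denote the observation nearest to $z\in[0,1]$, with ties resolved to the left. Moving a jump of size $b$ from $z$ to $\bar z$ changes a step function by at most $C|b|\rho$ in norm. Hence, if the cutpoints of $\mathbf n$ include $\bar z$ for every jump point $z$ of a step function $g$, then

$$B(\mathbf n)^{1/2}\le\|s-g\|+C\rho\|g\|_{BV}.\tag{9}$$

**PROOF OF PROPOSITION 1.** Let $K$ be a block and $I=\bigcup_{i\in K}D_i$. Let $v_I$ be the variation of $s$ on $I$, and let $s_I=\{e_K/(S|I|)\}^{1/2}$, which is the root mean square of $s$ on $I$. Write $v_i$ and $s_i$ when $I=D_i$. Since $T_i=e_i/(Ss_i^2)$,

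$$\int_{D_i}\xi=\frac{T_i^{1/2}}{\mu S^{1/2}}-T_is_i+O(v_iT_i)=\frac{\eta_i}{Ss_i}+O(v_iT_i).\tag{10}$$

By (8), $\sum_Kv_iT_i\le Cv_I\rho|I|^{1/2}$. The sequence $1/s_i-1/s_I$, $i\in K$, has supremum norm and variation at most $Cv_I$. By E3, the partial sums of the $\eta_i$ within $K$ are bounded by $(8e_K\log n)^{1/2}\le Cn\rho|I|^{1/2}$. Summing (10) by parts gives

$$|I|^{-1/2}\int_I\xi=\frac{\eta_K}{(Se_K)^{1/2}}+O(\rho v_I).$$

Since $V=\sum_j|I_j|^{-1}(\int_{I_j}\xi)^2$ and $\sum_jv_{I_j}\le C$, it follows that for every $\mathbf n$,

$$\Big|V^{1/2}-\Big\{S^{-1}\sum_jG(K_j)\Big\}^{1/2}\Big|\le C\rho,\qquad|I_j|^{-1}\Big(\int_{I_j}\xi\Big)^2\le C\rho^2.\tag{11}$$

The second bound and (8) imply

$$|W(y)-W(x)|\le C\rho|y-x|^{1/2}+C\rho^2,\qquad x,y\in[0,1].\tag{12}$$

(a) By the triangle inequality, $|\mathrm{HD}^{1/2}-(B+V)^{1/2}|\le|\,\|\Pi Y\|-1|$. We also have

$$\|\Pi Y\|^2=1-B+V+2\langle\xi,\Pi s\rangle.\tag{13}$$

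Integration by parts and (12) give $|\langle\xi,\Pi s\rangle|\le C\rho$, and the first inequality follows. For the second, note that

$$\|\Pi Y\|\int f_{\mathbf n}^{1/2}=\int Y=\int s+W(1).$$

Here $\|\Pi Y\|\le C$ and $|\int f_{\mathbf n}^{1/2}-\int s|\le\mathrm{HD}^{1/2}$. Hence $|\,\|\Pi Y\|-1|\le C(\mathrm{HD}^{1/2}+\rho)$, which suffices.

(b) By E2, the cells of $\mathbf n^*$ have length at most $C/q$. Thus $B(\mathbf n^*)\le\sum_j|I_j|v_{I_j}^2+C\rho^2\le C/q$. By (11) and E3, $V(\mathbf n^*)\le Cn^{-2/3}$.

(c) Let $u=s-\Pi s$ and $R=\langle\xi,u\rangle$. The equivalence follows from (13), since $\langle\xi,s\rangle$ does not depend on $\mathbf n$. With $\Pi^*$ the projection for $\mathbf n^*$,

$$R=\langle\Pi^*\xi,u\rangle+\langle\xi,u-\Pi^*u\rangle.$$

The first term is bounded by $V(\mathbf n^*)^{1/2}B^{1/2}$. In the second, integrate by parts on each cell of $\mathbf n^*$. By (12), a cell contributes at most $C\rho q^{-1/2}$ times the variation of $u$ on it. The intervals $D_0$ and $D_{n-1}$ contribute $O(\rho^2)$. Since $\|u\|_{BV}\le C$, the bound on $R$ follows.

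(d) Let $Z(x)=\int_0^x\xi s$. By (8) and (10), $\int_{D_i}\xi s=\eta_i/S+O(v_i\rho^2)$ for $1\le i\le n-2$. Summing, and using E1 and E3 to replace $S$ by $n$, we obtain

$$Z(x)=n^{-1}\sum_{1\le j<i}\eta_j+O(\rho^2),\qquad x\in D_i.$$

For such $x$, E1 gives $|nF(x)-i|\le Cn\rho$. Hence by E5,

$$\sup_x|Z(x)-\sigma n^{-1}\beta_0(nF(x))|\le Cn^{-3/4}\log n.$$

The process $\beta(x)=n^{-1/2}\int_0^xs(y)^{-1}\,d\beta_0(nF(y))$ is centered Gaussian with independent increments and variance $x$, so it is a standard Brownian motion. Finally $W(x)=\int_0^xs^{-1}dZ$ and $\|1/s\|_{BV}<\infty$. Integration by parts proves (d). □

**PROOF OF PROPOSITION 2.** Define $\Psi_\tau$ as in (4), but omit the term involving $w$ for the first and the last interval.

*Lower bound.* Fix $\tau$. For a rank vector attaining $M_n$, set

$$c_n(x)=n\int_x^{x+\tau n^{-1/3}}\{(s-\Pi s)^2+(\Pi\xi)^2\},$$

with the integrand equal to zero outside $[0,1]$. Then $\int_0^1c_n\le\tau n^{2/3}M_n$.

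Let $s$ be differentiable at $x\in(0,1)$. For $0\le t\le\tau$ put

$$a(x)=s'(x)^2/12,\qquad w_n(t)=n^{2/3}\{W(x+tn^{-1/3})-W(x)\}.$$

Under the change of variable $y=x+tn^{-1/3}$, the cutpoints induce a partition of $[0,\tau]$, with lengths $\ell_j$ say. Every interval other than the first and the last comes from a whole cell, and contributes $(\Delta_jw_n)^2/\ell_j$ to the second part of $c_n(x)$. Here $\Delta_j$ denotes the increment over the $j$th interval.

For the first part, $n^{1/3}\{s(x+tn^{-1/3})-s(x)\}\to s'(x)t$ uniformly on $[0,\tau]$. The squared distance of $s'(x)t$ from the step functions on the partition is $a(x)\sum\ell_j^3$. Therefore, on $\Omega_n$,

$$c_n(x)^{1/2}\ge\Psi_\tau(a(x),w_n)^{1/2}-o(1).$$

By Proposition 1(d), $w_n$ converges in law to $\sigma$ times a standard Brownian motion. The functional $\Psi_\tau(a,\cdot)$ is bounded by $a\tau^3$, and it is continuous by Lemma A.4(i). Since $s$ is differentiable almost everywhere, Fatou's lemma gives

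$$\liminf n^{2/3}E(M_n\mathbf 1_{\Omega_n})\ge\int_0^1\tau^{-1}E\,\Psi_\tau(a(x),\sigma\beta)\,dx.$$

Let $\tau\to\infty$ and apply Fatou's lemma again. By Lemma A.4(ii), the lower limit is at least $\Gamma\sigma^{4/3}\int a(x)^{1/3}dx=\Gamma\sigma^{4/3}A^{1/3}$.

*Upper bound.* Let $\Gamma'>\Gamma$. By Lemma A.4, choose $\tau$ and $\delta\in(0,\tau)$ such that the infimum defining $\Phi_\tau(1,\beta)$, restricted to partitions with all lengths at least $\delta$, has mean at most $\Gamma'\tau$. Then fix $\varepsilon>0$ and take $p$, $\mathcal D$ and $g$ from Lemma A.1(i) with $k=q$. The $O$ and $o$ terms below may depend on these choices.

With $\beta$ from Proposition 1(d), define the *cost* of an interval $I$ on which $p$ has slope $b$ as

$$\frac{b^2|I|^3}{12}+\frac{\sigma^2(\Delta_I\beta)^2}{n|I|}.$$

In the unit of length $u=\{12\sigma^2/(nb^2)\}^{1/3}$, this is $\sigma^2/n$ times a summand of (4), with $a=1$ and a standard Brownian motion.

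We refine $\mathcal D$ as follows. A member shorter than $2\tau u$, or with $b=0$, is left whole and called a remainder. Any other member is cut into windows of length $\tau u$ and one remainder with length in $[\tau u,2\tau u)$. Each window is then subdivided at least cost, subject to all lengths being at least $\delta u$. Call the resulting partition $\mathcal P$ and its total cost $U_n$. The windows and remainders are nonrandom, and a remainder has mean cost at most $(8\tau^3+1)\sigma^2/n$. Hence

$$EU_n\le\Gamma'\sigma^{4/3}12^{-1/3}n^{-2/3}\int|p'|^{2/3}+(8\tau^3+1)\sigma^2\varepsilon q/n.\tag{14}$$

Replace every endpoint $z$ in $\mathcal P$ by $\bar z$, and discard empty cells. This gives a rank vector with $O(q)$ cells, which belongs to $\mathcal N_n$. Apply (9) to the projection of $s$ on the step functions on $\mathcal P$. Since $g$ is such a step function and $\|s-p-g\|\le\varepsilon/q$,

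$$B^{1/2}\le\Big\{\sum_{I\in\mathcal P}b_I^2|I|^3/12\Big\}^{1/2}+\varepsilon/q+C\rho.$$

Only $O(q^{9/10})$ intervals of $\mathcal P$ are shorter than $q^{-6/5}$, since for large $n$ these are all members of $\mathcal D$. By (11), their cells contribute $O(q^{9/10}\rho^2)=o(n^{-2/3})$ to $V$. For any other interval $I$, the corresponding cell $\bar I$ satisfies, by (8), (12) and Proposition 1(d),

$$|\bar I|=(1+o(1))|I|,\qquad\int_{\bar I}\xi=\sigma n^{-1/2}\Delta_I\beta+O(n^{-3/4}\log n).$$

The squares of these errors, divided by the lengths, sum to $O(q^{11/5}n^{-3/2}\log^2n)=o(n^{-2/3})$. Minkowski's inequality now gives, on $\Omega_n$,

$$M_n^{1/2}\le(1+o(1))U_n^{1/2}+(\varepsilon+o(1))n^{-1/3}.$$

Take $L^2(P)$ norms and use (14). Let $n\to\infty$, then $\varepsilon\to0$, and then $\Gamma'\to\Gamma$. □

**PROOF OF PROPOSITION 3.** (a) Let $\ell_j=|K_j|$. Call cell $j\ge2$ *narrow* if $\ell_j<\ell_{j-1}/\log^5n$, and let $h$ be the number of maximal runs of consecutive narrow cells. Each run is immediately preceded by a cell that is not narrow, which we call its *head*. Thus $h\le k/2$.

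Along a run, the terms $\log(\ell_{j-1}/\ell_j)$ telescope to at most the logarithm of the size of the head. The sizes of the heads sum to at most $n$. By concavity of the logarithm, and since $h\log(k/h)\le k$,

$$\sum_{j\ge2}\log^+(\ell_{j-1}/\ell_j)\le h\log(n/k)+k+5k\log\log n.$$

Now E4, (11) and (7) give $V\le hL+o(r)$.

To bound $B$, set aside the runs whose head has more than $(n\log n)/k$ indices. Also set aside those for which $\Pi s$ jumps by more than $(\log n)/k$ in absolute value between the head and the next cell. At most $Ck/\log n$ runs are set aside.

In each remaining run, the first narrow cell has at most $n/(k\log^4n)$ indices, so by (8) its length is at most $C/(k\log^3n)$. On that cell, replace the value of $\Pi s$ by its value on the head. The total change has squared norm at most $C/(k^2\log n)$. The new step function has at most $k-h+2+Ck/\log n$ pieces on $[0,1]$. Lemma A.1(ii) gives

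$$B^{1/2}\ge A^{1/2}/(k-h)-o(1/k),$$

uniformly in $h\le k/2$. This proves (a).

(b) Divide the indices into $Q=k\lceil\log^4n\rceil$ blocks of nearly equal size. Each has more than $\log^2n$ indices, because $n/k$ eventually exceeds every power of $\log n$. By E2 we can select in each block an index with

$$e_i\ge\log(n/k)-7\log\log n.$$

Call the selected intervals $D_i$ *long*. By E2 and (8), every point of $[0,1]$ is within $C/Q$ of the left endpoint of a long interval.

Put $N=\lceil k/\log n\rceil$ and $k'=\lfloor k-h\rfloor-N$. Then $N=o(k)$. By Lemma A.1(ii), the projection $g$ of $s$ on the step functions of some partition into at most $k'$ intervals satisfies

$$\|s-g\|\le A^{1/2}/(k-h)+o(1/k).$$

Move each jump of $g$ to the nearest left endpoint of a long interval, and call the result $g_1$. Then $\|g-g_1\|_{BV}\le C$, and $g-g_1$ vanishes outside a set of measure at most $Ck/Q$.

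We correct this difference with few cuts. Divide $[0,1]$ into at most $N$ intervals, in the interior of each of which $g-g_1$ has variation at most $C/N$. On each interval let $g_2$ equal one of the values that $g-g_1$ takes in the interior, choosing $0$ whenever possible. Then $\|g_2\|_{BV}\le C$. Apart from finitely many points, $g-g_1-g_2$ is bounded by $C/N$ and vanishes wherever $g-g_1$ does. Hence

$$\|g-g_1-g_2\|\le(C/N)(k/Q)^{1/2}=o(1/k).$$

Choose $k'$ long intervals, including all those used by $g_1$. As cutpoints take their left endpoints, the right endpoints of $\min(\lfloor h\rfloor,k')$ of them, and the points $\bar z$ for the jumps $z$ of $g_2$. These are at most $k'+h+N-1\le k-1$ points. Add the extreme observations, and further cutpoints if necessary, to obtain exactly $k$ cells.

Applying (9) to $g_1+g_2$ gives the bound on $B$. Since $h\le k-h$, at least $h-N-1$ cells consist of a single long interval. Each of them has

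$$G(\{i\})=(e_i^{1/2}-1/\mu)^2\ge(1-o(1))\log(n/k).$$

By (11) and (7), $V\ge hL-o(r)$. □

## APPENDIX

For smooth functions, the constant in part (ii) of the first lemma is classical; see Barrow and Smith (1978). The bisection argument follows Birman and Solomjak (1967).

**LEMMA A.1.** *Assume F1.*

(i) *For each $\varepsilon>0$ there is a continuous piecewise linear $p$ with $\big|\int|p'|^{2/3}-\int|s'|^{2/3}\big|\le\varepsilon$ and the following property. For all large $k$ there are a partition $\mathcal D$ of $[0,1)$ into at most $\varepsilon k$ dyadic intervals, on each of which $p$ is linear, and a step function $g$ on $\mathcal D$ with $\|s-p-g\|\le\varepsilon/k$. At most $Ck^{9/10}$ members of $\mathcal D$ are shorter than $k^{-6/5}$.*

(ii) *The distance $\alpha_k$ from $s$ to the step functions with at most $k$ pieces satisfies $k^2\alpha_k^2\to A$.*

**PROOF.** (i) Let $0<\delta<1$. Choose $p$ such that $p'$ is a dyadic step function and $\int|s'-p'|\le\delta$. The two integrals in the statement then differ by at most $\delta^{2/3}$.

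The variation measure $\nu$ of $s-p$ has mass at most $C$, and its absolutely continuous part has mass at most $\delta$. Hence some finite union $U$ of dyadic intervals has length at most $\delta$ and $\nu(U^c)\le2\delta$. Choose $j_0$ such that $p'$ and $\mathbf 1_U$ are constant on the dyadic intervals of length $2^{-j_0}$.

Starting from these intervals, bisect $I$ whenever $|I|\nu(I)^2>k^{-3}$, and let $\mathcal D$ be the final partition. Counting inside and outside $U$ separately, the number of bisected intervals of length $2^{-j}$ is at most

$$\min(\delta2^j,\;Ck^{3/2}2^{-j/2})+\min(2^j,\;2\delta k^{3/2}2^{-j/2}).$$

Since $\sum_j\min(a2^j,b2^{-j/2})\le Ca^{1/3}b^{2/3}$, we get $|\mathcal D|\le2^{j_0}+C\delta^{1/3}k$. Summing only over $2^{-j}<2k^{-6/5}$ bounds the number of short members by $Ck^{9/10}$. The projection $g$ of $s-p$ satisfies

$$\|s-p-g\|^2\le\sum_{I\in\mathcal D}|I|\nu(I)^2\le k^{-3}|\mathcal D|.$$

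Taking $\delta$ small proves (i).

(ii) On an interval $I$ where $p$ is linear, its squared distance from the constants is $(\int_I|p'|^{2/3})^3/12$. Adding the knots of $p$ to a partition adds a bounded number of pieces. By Jensen's inequality, and by using intervals of equal $|p'|^{2/3}$ mass, the squared distance from $p$ to the step functions with $k$ pieces is therefore $\{(\int|p'|^{2/3})^3/12+o(1)\}k^{-2}$.

Adding or subtracting $g$ converts an approximation of $p$ into one of $s$, or conversely, at the price of $\varepsilon k$ pieces and an error $\varepsilon/k$. Let $k\to\infty$ and then $\varepsilon\to0$. □

**LEMMA A.2.** *For $0<\theta<1$, $M(\theta)=\sup_KE\exp\{\theta G(K)\}$ is finite, where the supremum is over blocks of all sizes.*

**PROOF.** We first show that for every real $b$,

$$E\exp(2b\eta_1-b^2e_1)=\int_0^\infty\exp\{2bx^{1/2}/\mu-(1+b)^2x\}\,dx\le1.\tag{15}$$

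For $b\le-1$ the integral is at most $\int_0^\infty\exp(-2x^{1/2}/\mu)\,dx=\mu^2/2<1$. For $b>-1$ it equals $(1-t)^2E\exp(t\zeta)$, where $t=b/(1+b)<1$ and $\zeta=2e_1^{1/2}/\mu$.

The variable $\zeta$ has mean $2$ and density $(\mu^2z/2)\exp(-\mu^2z^2/4)$. The gamma density $z\exp(-z)$ also has mean $2$. The ratio of the first density to the second is log-concave, and is less than $1$ near $0$ and near $\infty$. Their difference is therefore positive on an interval $(z_1,z_2)$, nonpositive elsewhere, and orthogonal to affine functions. Subtracting from the convex function $\exp(tz)$ the line that meets it at $z_1$ and $z_2$ shows that $E\exp(t\zeta)\le(1-t)^{-2}$. This proves (15).

We now use the method of mixtures, as in de la Peña, Klass and Lai (2004). Multiply (15) over $K$ and integrate $b$ against the normal law with mean $0$ and variance $1/(2y)$. This gives

$$E\Big[(1+e_K/y)^{-1/2}\exp\{\eta_K^2/(e_K+y)\}\Big]\le1.$$

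Let $\ell=|K|$, $\theta<\theta'<1$, $c_0=\exp(-3)$ and $y=c_0\ell(1/\theta'-1)$. On $\{e_K\ge c_0\ell\}$ the exponent is at least $\theta'G(K)$. Every positive moment of $e_K/\ell$ is bounded in $\ell$, so Hölder's inequality bounds the contribution of this event to $E\exp\{\theta G(K)\}$ uniformly in $\ell$.

On the complement, $-e_K\le\eta_K\le(\ell e_K)^{1/2}/\mu$ gives $G(K)\le\ell/\mu^2\le2\ell$. The complement has probability at most $(c_0\ell)^\ell/\ell!\le\exp(-2\ell)$, so it contributes at most $1$. □

Bounds that depend on the lengths of the segments are used in change-point analysis; see Verzelen et al. (2023). We need one with leading constant one, in which only the ratios of adjacent lengths appear.

**LEMMA A.3.** *There is a sequence $\varepsilon_n\to0$ such that, with probability $1-O(1/n)$, for all $k$ and all rank vectors with block sizes $\ell_1,\dots,\ell_k$,*

$$\sum_{j=1}^kG(K_j)\le(1+\varepsilon_n)\sum_{j=2}^k\log^+\frac{\ell_{j-1}}{\ell_j}+Ck\log\log n+C\log n.$$

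**PROOF.** Let $w_j$ be the largest power of two not exceeding $\max(1,\ell_j/\log^4n)$. Then

$$\ell_j/(2\log^4n)\le w_j\le\ell_j.\tag{16}$$

Let $K_j'=\{a_j,\dots,b_j-1\}$ be the largest block inside $K_j$ for which $a_j$ and $b_j$ are multiples of $w_j$. If $w_j=1$, then $K_j'=K_j$. Otherwise $\ell_j\ge2\log^4n$, and $K_j\setminus K_j'$ consists of at most two blocks $K''$, each with fewer than $w_j$ indices. Under E1–E3,

$$\eta_{K''}^2\le24w_j\log^2n\le24\ell_j/\log^2n,\qquad e_{K_j}\ge\ell_j/2.$$

Thus $G(K_j)^{1/2}\le G(K_j')^{1/2}+C/\log n$, and E3 gives $G(K_j)\le G(K_j')+1$.

We count the possible sequences $(w_j,K_j')_{j\le k}$. There are at most $(2\log n)^k$ choices of $(w_j)$. Given these, $a_1$ is determined. Given $a_j$, there are at most $2\log^4n$ values of $b_j$. Given $b_{j-1}$, the number $a_j$ is a multiple of $w_j$ in $[b_{j-1},b_{j-1}+w_{j-1}+w_j)$, so it has at most $3\max(1,w_{j-1}/w_j)$ values. For given $(w_j)$ there are therefore at most $(6\log^4n)^k\exp(\Lambda)$ sequences, where

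$$\Lambda=\sum_{j\ge2}\log^+(w_{j-1}/w_j).$$

Choose $\theta_n\in[1/2,1)$ tending to $1$ so slowly that $M(\theta_n)\le\log n$. For a fixed sequence the blocks $K_j'$ are disjoint, so the $G(K_j')$ are independent. By Markov's inequality,

$$P\Big\{\theta_n\sum_jG(K_j')>\Lambda+7k\log\log n+\log n\Big\}\le n^{-1}(\log n)^{-6k}\exp(-\Lambda).$$

The sum of these probabilities over all sequences and all $k$ is at most $n^{-1}\sum_{k\ge1}(12/\log n)^k=O(1/n)$. Finally, by (16), replacing $w_j$ by $\ell_j$ changes $\Lambda$ by at most $Ck\log\log n$. □

A constant defined by a related energy problem for Brownian paths appears in Lifshits and Setterqvist (2015). Recall that $\Psi_\tau$ is (4) without the terms involving $w$ for the first and the last interval.

**LEMMA A.4.** (i) *For $0<\delta<\tau$, requiring all lengths to be at least $\delta$ increases $\Phi_\tau(a,w)$ and $\Psi_\tau(a,w)$ by at most $6a\delta\tau^2$. Both functionals are continuous in $w$ for the uniform norm.*

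(ii) *The limit $\Gamma$ exists. For $a>0$, both $\tau^{-1}E\,\Phi_\tau(a,\sigma\beta)$ and $\tau^{-1}E\,\Psi_\tau(a,\sigma\beta)$ tend to $\Gamma\sigma^{4/3}a^{1/3}$ as $\tau\to\infty$.*

(iii) *$0<\Gamma\le3\cdot20^{-1/3}$; equivalently, $0<\gamma\le5^{-1/3}$.*

**PROOF.** (i) Thin a given partition from the left. After a retained point $t$, retain the first point that is at least $t+\delta$; if that point exceeds $\tau-\delta$, retain $\tau$ instead. Every new interval has length $\ell\ge\delta$ and contains an old interval of length at least $\ell-2\delta$. The sum of cubes therefore grows by at most $6\delta\sum\ell^2\le6\delta\tau^2$. By the Cauchy–Schwarz inequality, merging intervals does not increase the sum of the terms involving $w$.

The square roots of the restricted infima are Lipschitz in $w$. Hence $\Phi_\tau$ and $\Psi_\tau$ are uniform limits of continuous functionals.

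(ii) The function $\varphi(\tau)=E\,\Phi_\tau(1,\beta)$ is subadditive and at most $\tau^3+1$. Thus $\Gamma$ exists and equals $\inf_\tau\varphi(\tau)/\tau$.

Clearly $\Psi_\tau\le\Phi_\tau$. For the converse let $\tau>2$, and delete from a partition all its points in $(0,1)\cup(\tau-1,\tau)$. The new first and last intervals, which may coincide, have length at least $1$. Each exceeds an old interval that it contains by at most $2$. The other new intervals are unchanged. Since $(\ell+2)^3\le(1+\varepsilon)\ell^3+C_\varepsilon$,

$$\Phi_\tau(1,\beta)\le(1+\varepsilon)\Psi_\tau(1,\beta)+2C_\varepsilon+\sup_{1\le t\le\tau}\frac{\beta(t)^2}t+\sup_{1\le t\le\tau}\frac{[\beta(\tau)-\beta(\tau-t)]^2}t.$$

Doob's inequality on the intervals $[2^j,2^{j+1}]$ shows that each supremum has mean $O(\log\tau)$. Hence $\tau^{-1}E\,\Psi_\tau(1,\beta)\to\Gamma$.

By Brownian scaling, $\Phi_\tau(a,\sigma\beta)$ has the law of $\sigma^2\Phi_{\tau'}(1,\beta)$ with $\tau'=\tau(a/\sigma^2)^{1/3}$, and the same holds for $\Psi$. This proves (ii).

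(iii) Splitting a partition at a given point shows that $E\,\Psi_\tau(1,\beta)$ is superadditive in $\tau$. So $\Gamma\ge E\,\Psi_1(1,\beta)$. If $\Psi_1(1,w)=0$, then along a minimizing sequence $t_1\to0$ and $t_{m-1}\to1$, while $w(t_{m-1})-w(t_1)\to0$ by the Cauchy–Schwarz inequality. This forces $w(1)=w(0)$, which has probability zero for $\beta$. Hence $\Gamma>0$.

For the upper bound, cut only at zeros of the bridge $\beta(t)-t\beta(\tau)/\tau$. The terms involving $\beta$ in (4) then sum to $\beta(\tau)^2/\tau$, which has mean $1$. Cut at the endpoints of more and more excursion intervals of the bridge. Since the zero set has measure zero, we obtain

$$\varphi(\tau)\le1+\tau^3E\sum\ell^3,$$

where the sum runs over the excursion lengths of a standard bridge on $[0,1]$.

That bridge has the law of $(1-t)\beta(t/(1-t))$. By Lévy's arcsine law, it has no zero in $[u,v]\subset(0,1)$ with probability

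$$\frac2\pi\arcsin\Big\{\frac{u(1-v)}{v(1-u)}\Big\}^{1/2}.$$

Applying $-\partial^2/\partial u\,\partial v$ shows that the mean measure of the excursion intervals $(u,v)$ has density $(2\pi)^{-1}\{u(1-v)(v-u)^3\}^{-1/2}$. Integrating with $v-u=\ell$ fixed gives the density $\ell^{-3/2}/2$ on $(0,1)$ for the lengths. Thus $E\sum\ell^3=1/5$, and

$$\Gamma\le\inf_{\tau>0}\Big(\frac{\tau^2}5+\frac1\tau\Big)=3\cdot20^{-1/3}.\qquad\square$$

**LEMMA A.5.** *There is an estimate $\tilde s$, constructed without knowledge of $f$, that satisfies (2) for every $f$ obeying F1.*

**PROOF.** We use Theorem 6 of Birgé (2006), in the form stated in Sections 2.2 and 2.3 of Baraud and Birgé (2014). Let $\{\mathcal S\}$ be a countable family of linear subspaces of $L^2[0,1]$ of finite positive dimension, with positive weights $\omega_{\mathcal S}$ whose sum is at most $1$. Then there is an estimate $\tilde s$ such that, for every density $f=s^2$,

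$$E\|\tilde s-s\|^2\le C\inf_{\mathcal S}\Big\{\inf_{g\in\mathcal S}\|s-g\|^2+\frac{\dim\mathcal S+\log(1/\omega_{\mathcal S})}{n-1}\Big\},$$

where $C$ is universal.

For each partition of $[0,1)$ into $m$ dyadic intervals, take the $2m$-dimensional space of functions that are linear on each interval. There are at most $4^m$ such partitions, so the weights $8^{-m}$ are admissible. The function $p+g$ of Lemma A.1(i), with $k=q$, belongs to one of these spaces with $m\le\varepsilon q$. For large $n$ the risk is therefore at most $C(\varepsilon^2q^{-2}+\varepsilon q/n)$. Since $\varepsilon$ is arbitrary, (2) follows. □
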